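# OVER-RELAXED PRECONDITIONED PROXIMAL PHASE RETRIEVAL: EXACT RECOVERY FROM GAUSSIAN MASKS AND A STEPSIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The P³ALM algorithm for least square phase retrieval, with penalty $\sigma$, is known to converge to a critical point when its inverse stepsizes satisfy $c>\sigma/2$ and $d>\sigma$. We analyze constant parameters in the over-relaxed range $c>\sigma/2$, $\sigma/2<d<\sigma$, which contains its default setting. For the amplitude metric and noiseless coded diffraction patterns with $C(\sigma,c,d)\log n$ Gaussian masks, we show that with high probability a spectral start gives linear convergence to every signal, throughout this range. For general starts there is a threshold $d_*=\sigma(\sigma+3)/(2\sigma+4)$. If $d<d_*$, an open set of starts fails. If $d>d_*$ and $c$ is large enough, almost every start succeeds. Almost every start also succeeds for any fixed ratios $c/\sigma$, $d/\sigma$ in the range once $\sigma$ is large. For arbitrary injective measurements and arbitrary data, convergence can fail, but the even and odd iterates converge under an explicit lower bound on $c$.

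**Key words.** Phase retrieval; Coded diffraction patterns; Proximal alternating linearized minimization; Over-relaxation; Global convergence.

**AMS subject classifications.** 49N45, 65K10, 90C26, 94A12

## 1. Introduction.

Let $A\in\mathbb C^{m\times n}$ have full column rank and let $f\in\mathbb R^m_+$ be measured intensities. Phase retrieval asks for $u\in\mathbb C^n$ with $|Au|^2=f$. Chang, Marchesini, Lou and Zeng [5] replaced this system by the least square phase retrieval (LSPR) model

$$\min_{u,z}\ \mathcal F_\sigma(u,z)=\tfrac\sigma2\|z-Au\|^2+g(z),\tag{1.1}$$

where $g$ compares $|z|^2$ with $f$. Their solver, P³ALM, is a preconditioned version of PALM [1] with inverse stepsizes $c$ for $u$ and $d$ for $z$. By [5, Theorem 5], it converges to a critical point if $c>\sigma/2$ and $d>\sigma$. Yet the default in [5] is $c=\sigma/1.5$, $d=\sigma/1.7$, and convergence is observed there for $d>\sigma/2$. Both a sharper stepsize bound and the identity of the limit are left open [5, Remark 4.1, Sections 5.4 and 6].

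The standard theory permits a doubled stepsize on a convex block [1, 17], which does not cover the nonconvex $z$-block. For alternating projections, Noll [16] studied convergence of the iterates, and Chen, Fannjiang and Liu [6] proved local linear convergence for masked Fourier data. Neither work treats over-relaxation.

For coded diffraction patterns (CDP) with bounded random masks, the number of masks that PhaseLift needs for a fixed signal was reduced from $O(\log^4n)$ [4] to $O(\log^2n)$ [8], and then to $O(\log n)$ [9]. Among nonconvex methods that reuse the same data, Gauss–Newton has a guarantee with $O(\log^6n)$ masks [10]. A benign landscape is known with $O(\log n)$ masks after overparameterization to width $O(\log^5n)$ [3]. For independent Gaussian measurements, see [2, 19]. Our masks are Gaussian, so our model differs from the bounded one.

Our contributions, all for constant $c>\sigma/2$ and $\sigma/2<d<\sigma$, are as follows.

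1) For the amplitude metric and noiseless CDP data with $O(\log n)$ Gaussian masks, P³ALM converges linearly to the true signal from a neighborhood of dimension-free radius, which contains a spectral start. This holds in the whole range, uniformly over signals.

2) In the same setting, we locate the threshold $d_*$ for recovery from almost every start. Failure below $d_*$ is proved for every $c$, and success above it for large $c$. For fixed stepsize ratios, including the default ones, success holds for large $\sigma$.

3) For arbitrary $A$ and $f$, every trajectory converges to a cycle of period at most two if $c\ge\sigma$, and for two of the three metrics of [5] also for some $c<\sigma$. Examples with the amplitude metric show that the cycles cannot be excluded and that a restriction on $c$ is needed.

Energies on pairs of consecutive states come from the theory of symmetric neural networks [7, 11, 14]. Ours also accounts for the memory in the relaxed $u$-block. We further use the Łojasiewicz argument of [1], the saddle avoidance principle of [12], and the Ostrowski–Reich identity [21].

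Section 2 states the results. Section 3 treats general measurements, Section 4 treats CDP, and Section 5 lists what remains open. The lemmas are proved in Appendix A.

## 2. Model and main results.

### 2.1. The iteration.

We use $\langle z,z'\rangle=\frac1m\Re\sum_jz_j\overline{z_j'}$ and its norm on $\mathbb C^m$. This only rescales (1.1). Products, moduli and signs of vectors are entrywise, and $\operatorname{sign}0$ may be any unimodular number. Put $b=\sqrt f$ and $g=\frac1m\sum_jg_j$, where $g_j(z_j)$ is one of

$$\tfrac12(|z_j|-b_j)^2\ \ \text{(AGM)},\qquad\tfrac12(|z_j|^2-f_j\log|z_j|^2)\ \ \text{(IPM)},\qquad\tfrac12(|z_j|^2-f_j)^2\ \ \text{(IGM)}.$$

Let $P$ be the orthogonal projector onto $\mathcal Y=\operatorname{range}A$. Set $\delta=\sigma/c$, $\rho=1-\delta$, $\gamma=\sigma/d$ and $h=g/d+\frac12\|\cdot\|^2$. With $w^k=Au^k$ and preconditioner $A^*A$, P³ALM reads

$$w^{k+1}=\rho w^k+\delta Pz^k,\qquad v^{k+1}=(1-\gamma)z^k+\gamma w^{k+1},\qquad z^{k+1}\in\arg\min_z\{h(z)-\langle v^{k+1},z\rangle\}.\tag{2.1}$$

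We write the last step as $z^{k+1}\in\operatorname{prox}(v^{k+1})$ and allow any $(u^0,z^0)$. **Throughout, $c>\sigma/2$ and $\sigma/2<d<\sigma$.** Define

$$\chi=1+2d-\sigma,\qquad\eta_0=\frac{\sigma}{2c-\sigma},\qquad\kappa=\frac{2(\sigma-d)}{\sigma\chi}\in(0,1),\qquad\eta=\frac{(1+\sigma)\eta_0}{\chi(\chi+\sigma\eta_0)}.$$

Then $\kappa<1/2$ exactly when $d>d_*=\sigma(\sigma+3)/(2\sigma+4)$.

### 2.2. Main results.

A *Gaussian CDP* is $Au=(\mathbf F(I_lu))_{l=1}^K$, where $\mathbf F$ is a unitary discrete Fourier transform and the masks $I_l$ have independent standard complex Gaussian entries. The *spectral start*, a variant of that in [15], takes

$$u^0\in\arg\max\{\langle Au,\ \min(f/\|b\|^2,1)\,Au\rangle:\ \|Au\|=\|b\|\},\qquad z^0=Au^0.$$

**Theorem 1.** *There are $C,r_0>0$, depending only on $\sigma,c,d$, with the following property. Let $n\ge2$ and let $A$ be a Gaussian CDP with $K\ge C\log n$. With probability at least $1-e^{-K/C}$, the statements below hold for all $u_\star\ne0$, with $y=Au_\star$, $f=|y|^2$ and the AGM metric.*

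*(i) If $\|w^0-y\|+\|z^0-y\|\le r_0\|y\|$, or if the spectral start is used, then for some real $\varphi$*
$$\|w^k-e^{i\varphi}y\|+\|z^k-e^{i\varphi}y\|\le C(1-1/C)^k\|y\|.$$

*(ii) Suppose that $\kappa\le\kappa_0<1/2$, $\eta\le\eta_*(\kappa_0)$ and $c>\sigma-d^2/(1+d)$, where $\eta_*(\kappa_0)>0$ depends only on $\kappa_0$. Then for Lebesgue almost every $(u^0,z^0)$, the iterates converge linearly to $e^{i\varphi}(u_\star,y)$ for some real $\varphi$.*

*(iii) If $\kappa>1/2$, there is a nonempty open set of starts $(u^0,z^0)$ for which $u^k\to0$ and $(-1)^kz^k$ has a nonzero limit.*

**Corollary 2.1.** *The hypotheses of Theorem 1(ii) hold in both of the following cases.*

*(a) $\sigma$ and $d\in(d_*,\sigma)$ are fixed, and $c$ is sufficiently large.*

*(b) $c/\sigma>1/2$ and $d/\sigma\in(1/2,1)$ are fixed, and $\sigma$ is sufficiently large.*

*Proof.* In (a), $\eta\to0$ as $c\to\infty$. In (b), $\kappa$ and $\eta$ are $O(1/\sigma)$, and the condition on $c$ holds once $c+d\ge\sigma+1$. ∎

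For the default ratios of [5], part (i) applies for every $\sigma$, part (ii) for large $\sigma$, and part (iii) for $\sigma<11/3$.

For any pair $\xi^\pm$, write $\xi_{\rm s}=(\xi^++\xi^-)/2$ and $\xi_{\rm a}=(\xi^+-\xi^-)/2$. Define

$$\mathcal D(z^+,z^-)=g(z^+)+g(z^-)+\sigma\|(I-P)z_{\rm s}\|^2+(2d-\sigma)\|z_{\rm a}\|^2+\sigma\eta_0\|Pz_{\rm a}\|^2.$$

Note that $\mathcal D(z,z)=2\min_u\mathcal F_\sigma(u,z)$. Put $\mu=d/(1+d)$ for AGM and $\mu=d/(2+2d)$ for IPM.

**Theorem 2.** *Let $A$ have full column rank and let $f\ge0$. Assume $c>\sigma-\mu d$ for AGM or IPM, and $c\ge\sigma$ for IGM.*

*(a) Every trajectory satisfies $\sum_k(\|w^{k+2}-w^k\|+\|z^{k+2}-z^k\|)<\infty$. The limits $z^\pm$ of its even and odd $z$-iterates form a critical point of $\mathcal D$. If $z^+=z^-$, the trajectory converges to a critical point of $\mathcal F_\sigma$.*

*(b) For almost every start, $\nabla^2\mathcal D(z^+,z^-)\succeq0$.*

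*(c) For AGM, $z^+=z^-$ provided that $|(Pz_{\rm s})_j|>\kappa b_j$ whenever $b_j>0$.*

## 3. Convergence analysis for general measurements.

### 3.1. Decrease over two steps.

The objective $\mathcal F_\sigma$ need not decrease along (2.1). On $\mathcal Y\times\mathbb C^m\times\mathbb C^m$ we use instead

$$E(w,z,z')=h(z)+h(z')+(\gamma-1)\langle z,z'\rangle-\gamma\langle z',w_+\rangle+\tfrac{\gamma\rho}{2\delta}(\|w\|^2-\|w_+\|^2),$$

where $w_+=\rho w+\delta Pz$. Put $E_k=E(w^k,z^k,z^{k+1})$ and $\Delta w_k=w^{k+2}-w^k$, and define $\Delta z_k$, $\Delta v_k$ likewise.

**Lemma 3.1.** *For $k\ge1$, the $z^k$ stay in a compact subset of an open set $\Omega$ on which $h$ is real analytic, and the $w^k$ are bounded. If $z\in\operatorname{prox}(v)$ and $z'\in\operatorname{prox}(v')$, then*
$$h(z')-h(z)-\langle v,z'-z\rangle\ge\tfrac\mu2\|v-v'\|^2.\tag{3.1}$$
*For IGM, (3.1) holds with some $\mu>0$ on each bounded set of $v,v'$.*

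**Lemma 3.2** (Two-step decrease). *For $k\ge1$,*
$$E_k-E_{k+1}\ge\tfrac\mu2\|\Delta v_k\|^2+\tfrac{c-\sigma}{2d}\|\Delta w_k\|^2,\qquad\nabla E(w^k,z^k,z^{k+1})=-\big(\tfrac{c-\sigma}d\Delta w_k,\ \Delta v_k,\ 0\big).$$

*Proof of Theorem 2(a).* With $\vartheta=(\gamma-1)(\delta-1)/\delta$, the iteration gives

$$\Delta v_k=(1-\gamma)\Delta z_{k-1}+\gamma\Delta w_k,\qquad P\Delta v_k=(1+\vartheta)\Delta w_k-\vartheta\Delta w_{k-1}.\tag{3.2}$$

Let $s_k=\|\Delta v_k\|+\|\Delta w_k\|$. If $c\ge\sigma$, set $L_k=E_k$; for $c=\sigma$, note that $\Delta w_k=P\Delta v_k$. If $c<\sigma$, then $\vartheta>0$, and (3.2) implies

$$\|\Delta v_k\|^2\ge\|\Delta w_k\|^2+\vartheta(\|\Delta w_k\|^2-\|\Delta w_{k-1}\|^2),\qquad\|\Delta w_{k-1}\|\le Cs_k.$$

In this case choose $\mu'\in((\sigma-c)/d,\mu)$ and set $L_k=E_k+\frac12\mu'\vartheta\|\Delta w_{k-1}\|^2$. In both cases Lemma 3.2 yields

$$L_k-L_{k+1}\ge s_k^2/C,\qquad|L_k-E_k|\le Cs_k^2,\qquad\|\nabla E(w^k,z^k,z^{k+1})\|\le Cs_k.$$

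Thus $L_k\downarrow L_*$, $s_k\to0$ and $E_k\to L_*$.

Near each point where $E$ is analytic and equals $L_*$, the Łojasiewicz inequality [13] gives $|E-L_*|^\theta\le C\|\nabla E\|$ for some $\theta\in[1/2,1)$. By compactness, one choice of $\theta$ and $C$ serves for all large $k$. Therefore $(L_k-L_*)^\theta\le Cs_k$, and concavity gives

$$(L_k-L_*)^{1-\theta}-(L_{k+1}-L_*)^{1-\theta}\ge s_k/C.$$

So $\sum s_k<\infty$. Since $\gamma\ne1$, (3.2) also gives $\sum\|\Delta z_k\|<\infty$.

The limit cycle satisfies $w^\pm=Pz_{\rm s}\mp\eta_0Pz_{\rm a}$ and

$$\nabla h(z^\pm)=G(1)z_{\rm s}\pm G(-1)z_{\rm a},\qquad G(\zeta):=\frac{1-\gamma}{\zeta}I+\frac{\gamma\delta}{\zeta-\rho}P.$$

This is criticality for $\mathcal D$, because

$$\mathcal D/d=h(z^+)+h(z^-)-\langle z_{\rm s},G(1)z_{\rm s}\rangle-\langle z_{\rm a},G(-1)z_{\rm a}\rangle.\tag{3.3}$$

For $z^+=z^-=z$, the equations reduce to $w=Pz$ and $\nabla g(z)+\sigma(z-w)=0$. ∎

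### 3.2. The limit cycles.

Theorem 2(b) follows from the next lemma.

**Lemma 3.3.** *The starts that admit a trajectory converging to a cycle of period at most two with $\nabla^2\mathcal D\not\succeq0$ form a null set.*

For AGM, we describe a cycle by $x^\pm=b\operatorname{sign}z^\pm$, $p=x_{\rm s}$, $q=x_{\rm a}$ and $w=Pp$. Note that $p_j\perp q_j$ in $\mathbb C\simeq\mathbb R^2$.

**Lemma 3.4.** *For AGM, every cycle of (2.1) of period at most two satisfies*
$$(1+\sigma)z_{\rm s}=p+\sigma w,\qquad\chi z_{\rm a}+\sigma\eta_0Pz_{\rm a}=q.\tag{3.4}$$
*On the coordinates with $b_j>0$,*
$$\lambda^\pm x^\pm=w\pm(\kappa q-\eta Pq),\qquad\lambda_j^\pm\ge\lambda_0:=\frac{\sigma-d}{\sigma(1+d)}.\tag{3.5}$$
*If $\nabla^2\mathcal D\succeq0$, then for all $\xi^\pm=i\theta^\pm x^\pm$ with $\theta^\pm\in\mathbb R^m$,*
$$\|P\xi_{\rm s}\|^2\le\frac1m\sum_jB_j(\xi)+\eta\|P\xi_{\rm a}\|^2,\tag{3.6}$$
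*where $B_j(\xi)=\frac12(\lambda_j^+|\xi_j^+|^2+\lambda_j^-|\xi_j^-|^2)-\kappa|\xi_{{\rm a},j}|^2$.*

Add the two equations (3.5), and separately pair their difference with $q$. This gives

$$\lambda_{{\rm s},j}b_j\ge|w_j|,\qquad\sum_{b_j>0}(\lambda_{{\rm s},j}-\kappa)|q_j|^2=-m\eta\|Pq\|^2\le0.\tag{3.7}$$

Since $w=Pz_{\rm s}$, the hypothesis of Theorem 2(c) forces $q=0$, and hence $z_{\rm a}=0$. This completes the proof of Theorem 2.

### 3.3. Obstructions.

**Proposition 3.5.** *Consider AGM.*

*(a) If $\sum_i|P_{ji}|b_i<\lambda_0b_j$ for some $j$, no trajectory converges. Such data form a nonempty open set whenever $m/n>1/\lambda_0$.*

*(b) If $c<\sigma-\sigma d/(1+\sigma)$, there are $A\in\mathbb C^{2\times1}$, $f>0$ and a trajectory $(u^k,z^k)=\zeta^k(u^0,z^0)$, where $u^0\ne0$, $|\zeta|=1$, and $\zeta$ is not a root of unity.*

*Proof.* (a) At a fixed point, (3.5) gives $\lambda_0b_j\le|w_j|\le\sum_i|P_{ji}|b_i$. Since $\operatorname{tr}P=n$, some $P_{jj}\le n/m$. Take $b$ near the corresponding coordinate vector.

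(b) Put $\bar\nu=(\gamma-1)(\delta-1)$ and $\ell=(\gamma-1)|\zeta-\rho|^2/(\gamma\delta)\in(0,1)$, and let $V=\gamma\delta(\gamma-1)(1-\ell)$. At $\zeta=1$, the hypothesis is equivalent to $V<\bar\nu(1+1/d-\bar\nu)$. Choose $\zeta$ near $1$, not a root of unity, so that this persists.

There are then $\nu_1,\nu_2\in(0,1+1/d)$ with probability weights $|z_1|^2,|z_2|^2>0$ that have mean $\bar\nu$ and variance $V$. Set

$$A=\frac{\zeta-\rho}{\gamma\delta}\Big(\nu+\frac{\gamma-1}\zeta\Big)z,\qquad b=(1+d-d\nu)|z|.$$

Direct calculation gives $A^*z=\ell=A^*A$. Hence $Pz=A$ and $G(\zeta)z=\nu z$. Since $z\in\operatorname{prox}(\nu z)$, the sequences $z^k=\zeta^kz$ and $w^k=\zeta^k\delta A/(\zeta-\rho)$ solve (2.1). ∎

Thus, for AGM, the allowance $d^2/(1+d)$ for $\sigma-c$ in Theorem 2 is within a factor of two of the best possible.

## 4. Convergence analysis for coded diffraction patterns.

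### 4.1. Gaussian approximation.

**Definition 1.** Let $n\ge2$. We call $A$ *$\varepsilon$-Gaussian* if the following holds for all unit $y,y'\in\mathcal Y$ with $y^*y'=0$. The empirical law of $(y_j,y_j')_{j\le m}$ is within quadratic Wasserstein distance $\varepsilon$ of the standard complex Gaussian law on $\mathbb C^2$.

**Lemma 4.1.** *For each $\varepsilon>0$ there is $C$ such that a Gaussian CDP with $n\ge2$ and $K\ge C\log n$ is $\varepsilon$-Gaussian with probability at least $1-e^{-K/C}$.*

It therefore suffices to prove Theorem 1 for $\varepsilon$-Gaussian matrices with small $\varepsilon$. By homogeneity we take $\|y\|=1$.

For a vector $x$, let $\Pi_x$ project coordinate $j$ onto $i\mathbb Rx_j$, and put $\Pi=\Pi_y$. Along any sequence with $\varepsilon\to0$, Wasserstein convergence gives the following facts.

- **(G1)** If $|\mathcal S|/m\to0$, then the operator norms $\|1_{\mathcal S}P\|=\|P1_{\mathcal S}\|$ tend to zero.
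- **(G2)** If $\omega\to0$ and $\|\xi\|=O(\omega)$, the fraction of indices with $|\xi_j|>\sqrt\omega\,b_j$ tends to zero.
- **(G3)** If $U\in\mathcal Y$ and $\langle U,iy\rangle=0$, then $\|\Pi U\|^2\le(\frac12+o(1))\|U\|^2$.

For (G1), use uniform integrability of squares. For (G2), use Markov's inequality and the absence of a Gaussian atom at zero. For (G3), write $U=\alpha y+\beta y'$ with real $\alpha,\beta$; the Gaussian value of $\|\Pi U\|^2$ is $\beta^2/2$.

We also use the entrywise estimates

$$|b\operatorname{sign}(y+\xi)-y|\le2|\xi|,\qquad|b\operatorname{sign}(y+\xi)-y-\Pi\xi|\le C|\xi|\min(1,|\xi|/b).\tag{4.1}$$

The second is Taylor's formula for $|\xi|\le b/2$, and follows from the first otherwise. For AGM, $\operatorname{prox}(v)=(1-\mu)b\operatorname{sign}v+\mu v$.

### 4.2. Recovery from a neighborhood of fixed size.

For a self-adjoint real-linear operator $H\succ0$, define $\mathcal L_H(W,Z)=(W_+,Z_+)$ on $\mathcal Y\times\mathbb C^m$ by

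$$W_+=\rho W+\delta PZ,\qquad HZ_+=(1-\gamma)Z+\gamma W_+.$$

Put $\widetilde H=(H+\gamma-1)/\gamma$ and $\mathcal Q(W,Z)=\|W\|^2-2\langle W,Z\rangle+\langle Z,\widetilde HZ\rangle$. Write $(\dot W,\dot Z)=(W_+-W,Z_+-Z)$. Expanding the two updates in turn gives the Ostrowski–Reich identity and a formula for the gradient:

$$\begin{aligned}\mathcal Q(W,Z)-\mathcal Q(W_+,Z_+)&=(2/\delta-1)\|\dot W\|^2+\gamma^{-1}\langle\dot Z,(H-\gamma+1)\dot Z\rangle,\\ \tfrac12\nabla\mathcal Q(W,Z)&=(-\dot W/\delta,\ \dot W-H\dot Z/\gamma).\end{aligned}\tag{4.2}$$

Linearization fails on a small set of coordinates. The following scalar estimate, which needs no smallness assumption, controls them.

**Lemma 4.2.** *For one AGM coordinate, let $|y|=b$ and $z^{k+1}\in\operatorname{prox}((1-\gamma)z^k+\gamma w^{k+1})$, with an arbitrary sequence $w^k$. Then, with $C=C(\sigma,d)$,*
$$|z^N-y|^2\le\frac CN|z^0-y|^2+C\sum_{k=1}^N|w^k-y|^2.$$

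*Proof of Theorem 1(i).* The linearization at $(y,y)$ is $\mathcal L_H$ with $H=\Pi+\mu^{-1}(I-\Pi)$. In this case

$$\mathcal Q=\|W-Z\|^2+\|(I-\Pi)Z\|^2/\sigma,\qquad H-\gamma+1\succeq2-\gamma>0.$$

By (G3), $\mathcal Q$ is comparable to the squared distance to the line $\mathbb R(iy,iy)$. Hence $\mathcal Q\le C\|\nabla\mathcal Q\|^2$, and (4.2) shows that $\mathcal L_H$ reduces $\mathcal Q$ by a fixed factor. So for every $(W,Z)$ there is $|\alpha|\le C\|(W,Z)\|$ with

$$\|\mathcal L_H^N(W,Z)-\alpha(iy,iy)\|\le C\theta^N\|(W,Z)\|,\tag{4.3}$$

where $C$ and $\theta<1$ depend only on $\sigma,c,d$.

Let $D_k=\min_\varphi\|(w^k,z^k)-e^{i\varphi}(y,y)\|$. We claim that, for a sufficiently large fixed $N$, we have $D_N\le D_0/2$ whenever $\varepsilon$ and $D_0$ are small.

Otherwise take counterexamples with $\varepsilon\to0$ and $\omega=D_0\to0$. Rotate $y$ to attain $D_0$, and put $W^k=w^k-y$, $Z^k=z^k-y$. By (4.1), these errors are $O(\omega)$ for $k\le N$. Let

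$$\mathcal S=\{j:\ |W_j^k|+|Z_j^k|>\sqrt\omega\,b_j\text{ for some }k\le N\}.$$

By (G2) and (G1), both $1_{\mathcal S}W^k$ and $P1_{\mathcal S}Z^k$ are $o(\omega)$. Together with (4.1), this shows that $(W^k,1_{\mathcal S^c}Z^k)$ follows $\mathcal L_H$ up to errors $o(\omega)$. On $\mathcal S$, Lemma 4.2 gives $\|1_{\mathcal S}Z^N\|\le C\omega/\sqrt N+o(\omega)$. Apply (4.3) and $1+i\alpha=e^{i\alpha}+O(\omega^2)$ to obtain

$$D_N\le C(\theta^N+N^{-1/2})\,\omega+o(\omega),$$

with $C$ independent of $N$. This is a contradiction for large $N$, and the claim follows.

By (4.1), both $D_{k+1}$ and the length of step $k$ are at most $CD_k$. Iterating the claim therefore proves the stated rate.

Finally, consider the spectral start. For a unit vector $U=\alpha y+\beta y'$, the maximized form differs by $o(1)$, uniformly, from its Gaussian value

$$\mathbb E\min(b^2,1)+|\alpha|^2\operatorname{Cov}(\min(b^2,1),b^2).$$

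The covariance is positive. Hence the maximizer has $|\alpha|\to1$ as $\varepsilon\to0$, and it lies in the neighborhood just found, up to a global phase. ∎

The bound $d>\sigma/2$ cannot be lowered for local stability. If more than $2n$ intensities are nonzero, some $Z\ne0$ has $\Pi Z=Z$ and $PZ=0$. Then $\mathcal L_H(0,Z)=(1-\gamma)(0,Z)$, which expands when $d<\sigma/2$.

### 4.3. Recovery from almost every start.

**Lemma 4.3.** *For every $\kappa_0<1/2$ there is $\eta_*>0$ with the following property. Let $A$ be $\eta_*$-Gaussian, $0<\kappa\le\kappa_0$, $\eta\le\eta_*$, and $b=|y|$ with $y\in\mathcal Y\setminus\{0\}$. If $|x^\pm|=b$ satisfy (3.5) and (3.6), then $x^+=x^-=e^{i\varphi}y$ for some real $\varphi$.*

*Proof of Theorem 1(ii).* By Theorem 2 and Lemma 3.4, almost every trajectory converges to a cycle satisfying (3.5) and (3.6). Lemma 4.3 and (3.4) give $z^\pm=e^{i\varphi}y$. Part (i) supplies the linear rate. ∎

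### 4.4. Failure below the threshold.

**Lemma 4.4.** *For every $\kappa>1/2$ there is $\varepsilon>0$ with the following property. If $A$ is $\varepsilon$-Gaussian and $y\in\mathcal Y\setminus\{0\}$, there is $x$ with $|x|=|y|$, $Px=0$, and $0<\|\Pi_xU\|^2<\kappa$ for all unit $U\in\mathcal Y$.*

*Proof of Theorem 1(iii).* Take $x$ from Lemma 4.4. The iteration map $T$ is odd, and it is smooth near $(0,x/\chi)$. Near this point, $-T$ fixes every point of

$$\mathcal M=\{(0,x'/\chi):\ |x'|=b,\ Px'=0\}.$$

Since $\Pi_x$ is injective on $\mathcal Y$, the map $x'\mapsto Px'$ on the torus is a submersion at $x$. So $\mathcal M$ is locally a manifold, with tangent space $\{(0,Z):Z=\Pi_xZ,\ PZ=0\}$.

The derivative of $T$ is $\mathcal L_H$ with $H=(\gamma-1)\Pi_x+\mu^{-1}(I-\Pi_x)$. Here

$$H-\gamma+1=\frac\chi d(I-\Pi_x),\qquad\widetilde H^{-1}=\frac{\sigma I+\Pi_x/\kappa}{1+\sigma}.$$

Consequently

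$$\min_Z\mathcal Q(W,Z)=\frac{\|W\|^2-\|\Pi_xW\|^2/\kappa}{1+\sigma},$$

and $\mathcal Q$ is positive definite. By (4.2), $\mathcal L_H$ is nonexpansive for $\mathcal Q$, so its unimodular eigenvalues are semisimple.

The gradient formula excludes the eigenvalue $1$. For any other unimodular eigenvalue, the complexified identity (4.2) forces $W=0$ and $Z=\Pi_xZ$. The updates then give $PZ=0$ and the eigenvalue $-1$.

Thus the derivative of $-T$ has spectral radius less than one transversally to $\mathcal M$. In local coordinates that flatten $\mathcal M$, the transverse component contracts in an adapted norm. The tangential displacement is at most a constant times the transverse component. All nearby orbits of $-T$ therefore converge to points of $\mathcal M$. ∎

## 5. Conclusions and future works.

For noiseless Gaussian CDP data and the amplitude metric, P³ALM with a spectral start recovers the signal for all $c>\sigma/2$ and $\sigma/2<d<\sigma$. For large $c$, the threshold for recovery from almost every start is $d_*$.

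We have not shown that the condition on $\eta$ in Theorem 1(ii) can be removed, and we do not decide the case $d=d_*$. Parts (ii) and (iii) concern starts in the full $(u,z)$-space, so they do not settle a random $u^0$ with $z^0=Au^0$ exactly. Part (ii) does apply after any absolutely continuous perturbation of such a start. The constants are not explicit. Bounded masks, variable stepsizes and the regularized model of [5] remain to be studied.

## Appendix A. Proofs.

### A.1. Proof of Lemma 3.1.

The proximal map has the form $z_j=R_j(|v_j|)\operatorname{sign}v_j$. For AGM and IPM, respectively,

$$R_j(t)=\frac{b_j+dt}{1+d},\qquad R_j(t)=\frac{dt+\sqrt{d^2t^2+4(1+d)f_j}}{2(1+d)}.$$

For IGM, $R_j(t)$ is the largest root of $2R^3+(d-2f_j)R=dt$.

In each case $R_j(t)=\theta t+o(t)$ as $t\to\infty$, with $\theta\in[0,1)$. So (2.1) is a sublinear perturbation of the linear iteration with $z^{k+1}=\theta v^{k+1}$. The eigenvalues of the latter are $\theta(1-\gamma)$ and the roots of

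$$(\zeta-\rho)(\zeta+\theta(\gamma-1))-\theta\gamma\delta\zeta.$$

This polynomial is positive at $\pm1$ and has constant term of modulus less than one. All eigenvalues thus lie in the open unit disc, and boundedness follows in an adapted norm.

For AGM and IPM, take $\Omega=\{z:z_j\ne0\text{ whenever }f_j>0\}$, and note that $|z_j^k|\ge R_j(0)>0$ on those coordinates. For IGM, take $\Omega=\mathbb C^m$.

The convex conjugate $h^*$ is separable and radial, with radial derivatives $R_j$. We have $R_j(0)\ge0$ and $R_j'\ge\mu$. For IGM the latter holds on bounded intervals, because $R_j'\ge d/(6R_j^2+d)$. Thus $h^*$ is $\mu$-strongly convex on the relevant set. The left side of (3.1) equals $h^*(v)-h^*(v')-\langle z',v-v'\rangle$, and $z'\in\partial h^*(v')$. This proves (3.1). ∎

### A.2. Proof of Lemma 3.2.

Let $\mathcal G_k=h(z^k)-h(z^{k+2})-\langle v^{k+2},z^k-z^{k+2}\rangle$. Substituting the formula for $v^{k+2}$ gives

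$$E_{k+1}-E_k=-\mathcal G_k+\gamma\big(\langle z^{k+1},w^{k+1}\rangle-\langle z^k,w^{k+2}\rangle\big)+\tfrac{\gamma\rho}{2\delta}\big(2\|w^{k+1}\|^2-\|w^k\|^2-\|w^{k+2}\|^2\big).$$

By the $w$-update, the first bracket equals $\frac\rho\delta(\langle w^k,w^{k+2}\rangle-\|w^{k+1}\|^2)$. Hence

$$E_k-E_{k+1}=\mathcal G_k+\tfrac{\gamma\rho}{2\delta}\|\Delta w_k\|^2.$$

Now use $\gamma\rho/\delta=(c-\sigma)/d$ and (3.1). The gradient formula follows by differentiating $E$ and using $\nabla h(z^k)=v^k$ and (2.1). ∎

### A.3. Proof of Lemma 3.3.

The iteration has a smooth backward map $S$. For $\delta\ne1$, it sends $(w,z)\in\mathcal Y\times\Omega$ to

$$z_-=\frac{\gamma w-\nabla h(z)}{\gamma-1},\qquad w_-=\frac{w-\delta Pz_-}\rho.$$

For $\delta=1$, use $z$ alone as the state and set $S(z)=G(1)^{-1}\nabla h(z)$.

*Step 1: at a cycle as in the lemma, $D(S^2)$ has an eigenvalue of modulus less than one.* The operators $H^\pm=\nabla^2h(z^\pm)$ are positive semidefinite, since $z^\pm$ are proximal points. If one is singular, so is $D(S^2)$. Otherwise consider, for $t\ge1$, the form

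$$\langle\xi^+,H^+\xi^+\rangle+\langle\xi^-,H^-\xi^-\rangle-2\langle\xi_{\rm s},G(t)\xi_{\rm s}\rangle-2\langle\xi_{\rm a},G(-t)\xi_{\rm a}\rangle.$$

At $t=1$ it is $\nabla^2\mathcal D/d$, by (3.3), and for large $t$ it is positive definite. So for some $t>1$ there is $\xi^\pm\ne0$ with $H^\pm\xi^\pm=G(t)\xi_{\rm s}\pm G(-t)\xi_{\rm a}$. The sequences

$$\dot z^k=t^k\xi_{\rm s}+(-t)^k\xi_{\rm a},\qquad\dot w^k=\frac{\delta t^kP\xi_{\rm s}}{t-\rho}-\frac{\delta(-t)^kP\xi_{\rm a}}{t+\rho}$$

form a nonzero solution of the linearized iteration. Hence $t^{-2}$ is an eigenvalue of $D(S^2)$.

*Step 2: the local basin is null.* Split the state space as $X_1\oplus X_2$, where $X_1\ne0$ corresponds to the eigenvalues in the open unit disc. Use adapted norms on the two factors and their maximum on the sum. On a small ball around the cycle point, there is $\theta<1$ such that every difference $\Delta$ of two points, and the difference $\Delta'$ of their images under $S^2$, satisfy

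$$\|\Delta_1'\|\le\theta\|\Delta\|,\qquad\|\Delta'_2\|\ge\theta\|\Delta\|\ \text{ if }\|\Delta_1\|\le\|\Delta_2\|.$$

So $S^2$ preserves the cone $\|\Delta_1\|\le\|\Delta_2\|$.

Suppose that two even subsequences of (2.1) stay in the ball and that their initial difference lies outside this cone. All later differences then lie outside it and grow by factors of at least $1/\theta$, which is impossible. The starting points of such subsequences therefore lie in a Lipschitz graph over a subset of $X_2$, and this graph is null.

Countably many such balls cover all the cycle points in question. Every exceptional start lies in the image of one of these null sets under a power of $S$. Smooth maps preserve null sets, which finishes the proof. ∎

### A.4. Proof of Lemma 3.4.

Let $\widetilde{\mathcal D}(z,x)$ be $\mathcal D$ with $g(z^\pm)$ replaced by $\frac12\|z^\pm-x^\pm\|^2$, where $|x^\pm|=b$. Then $\widetilde{\mathcal D}\ge\mathcal D$. At the cycle, the two functions have equal values and equal $z$-gradients. Since $\widetilde{\mathcal D}$ is strictly convex in $z$, the cycle minimizes it for fixed $x$. This gives (3.4), and therefore

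$$(1+\sigma)z^\pm-x^\pm=\sigma\big(w\pm(\kappa q-\eta Pq)\big).$$

As $z^\pm$ has the phase of $x^\pm$ and $|z^\pm|\ge b/(1+d)$, we obtain (3.5).

For any $x^\pm$ on the torus, minimizing over $z$ and using $\|p\|^2+\|q\|^2=\|b\|^2$ gives

$$\min_z\widetilde{\mathcal D}=\text{const}-\frac\sigma{1+\sigma}J,\qquad J=\|Pp\|^2+\kappa\|q\|^2-\eta\|Pq\|^2.$$

Consider the curve $x^\pm e^{it\theta^\pm}$ and the corresponding minimizers $z(t)$. The function $\text{const}-\frac{\sigma}{1+\sigma}J$ bounds $\mathcal D(z(t))$ from above, with equality at $t=0$. Thus $\nabla^2\mathcal D\succeq0$ implies $J''(0)\le0$. By (3.5),

$$\tfrac12J''(0)=\|P\xi_{\rm s}\|^2-\eta\|P\xi_{\rm a}\|^2-\frac1m\sum_jB_j(\xi).\qquad∎$$

### A.5. Proof of Lemma 4.1.

We combine an information bound in the spirit of [18] with Talagrand's inequality [20]. The latter says that the triangular transport map from an absolutely continuous law to the standard Gaussian has mean squared displacement at most twice the relative entropy.

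Let $G_i\in\mathbb C^K$ collect the mask values at pixel $i$, and put $\widetilde A=\sqrt nA$. For $U\in\mathbb C^{n\times2}$ with rows $U_i$,

$$(\widetilde AU)_{l,k}=\sum_i\omega_{ki}G_i(l)U_i,\qquad|\omega_{ki}|=1,\qquad\|\widetilde AU\|^2=\frac1K\sum_i|G_i|^2|U_i|^2.\tag{A.1}$$

Fix a small $\tau>0$. Shrinking and rounding to a grid produces a finite family $\mathcal U$ with the following properties:

- It approximates every matrix with orthonormal columns within $\tau$ in Frobenius norm.
- Its members satisfy $U^*U\preceq I$ and $\operatorname{tr}(I-U^*U)\le\tau^2$.
- The pairs $(i,U_i)$ take at most $N_0=(Cn/\tau)^C$ values.

For a $1$-Lipschitz function $\psi$ on $\mathbb C^2$, let $\Xi$ be the maximum over $\mathcal U$ of the empirical mean of $\psi(\widetilde AU)$, minus the Gaussian mean of $\psi$. We show that

$$\mathbb E\,\Xi\le\tau+\sqrt{6\log N_0/K}.\tag{A.2}$$

Choose a measurable maximizer $U$. Order its rows $i_1,\dots,i_n$ so that $a_t=|U_{i_t}|^2$ is nonincreasing, and put $a_0=1$. At stage $t$, first reveal the label $(i_t,U_{i_t})$ and then $G_{i_t}$. Let $\pi_t$ be the conditional probability of the revealed label given the earlier stages. Let $r_t$ be the conditional density of $G_{i_t}$ with respect to Gaussian measure, given the earlier stages and the label, evaluated at the revealed value.

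For any fixed list of labels, the law of the corresponding $G_i$, restricted to the event that this list occurs, is dominated by the product Gaussian law. Hence $\prod_{s\le t}\pi_sr_s\le1$ for every $t$. Summation by parts gives $\sum_ta_t\log(\pi_tr_t)\le0$. Since $a_{t-1}$ is known before stage $t$ and $\sum_{t\ge1}a_t\le2$,

$$\mathbb E\sum_ta_t\log r_t\le\mathbb E\sum_ta_{t-1}\log(1/\pi_t)\le3\log N_0.$$

Apply the triangular map conditionally at each stage. This gives vectors $G_t'$, each standard Gaussian given the earlier stages and the current label, with

$$\mathbb E\sum_ta_t|G'_t-G_{i_t}|^2\le6\log N_0.$$

With an independent standard Gaussian row $G'\in\mathbb C^2$, set

$$Y_{l,k}=\sum_t\omega_{ki_t}G_t'(l)U_{i_t}+G'(I-U^*U)^{1/2}.$$

The summands are conditionally centered circular Gaussians, and their conditional covariances add up to $I$. If $S_t$ and $V_t$ are the partial sums and partial covariances, then $\exp(i\Re(S_t\lambda)+\lambda^*V_t\lambda/4)$ is a bounded martingale for each $\lambda\in\mathbb C^2$. So every $Y_{l,k}$ is exactly standard Gaussian. Parseval's identity, as in (A.1), bounds $\mathbb E\|Y-\widetilde AU\|$ by the right side of (A.2). This proves (A.2).

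By (A.1), $\Xi$ is $K^{-1/2}$-Lipschitz in the masks. Gaussian concentration gives $\Xi\le3\tau$ with probability at least $1-e^{-K\tau^2/2}$, once $K\ge C(\tau)\log n$. Moreover, $\big||G_i|^2/K-1\big|\le\tau$ for all $i$, except with probability $2ne^{-K\tau^2/C}$. On that event, every orthonormal pair in $\mathcal Y$ is within $C\tau$ of $\widetilde AU$ for some $U\in\mathcal U$.

Quadratic Wasserstein convergence is equivalent to weak convergence together with convergence of second moments [22, Theorem 6.9]. Our empirical laws all have second moment $2$. So for a given $\varepsilon$, it suffices to control finitely many Lipschitz functions $\pm\psi$ to a fixed accuracy. A union bound with small $\tau$ completes the proof. ∎

### A.6. Proof of Lemma 4.2.

Put $Z^k=z^k-y$ and $W^k=w^k-y$. By (4.1),

$$|Z^{k+1}|\le C(|Z^k|+|W^{k+1}|).\tag{A.3}$$

For $(z^+,z^-)=(z^k,z^{k+1})$ with $k\ge1$, define

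$$\Phi_k=d^{-1}\big(g(z^+)+g(z^-)+\sigma|z_{\rm s}-y|^2+(2d-\sigma)|z_{\rm a}|^2\big).$$

Then $0\le\Phi_k\le C(|Z^k|^2+|Z^{k+1}|^2)$. Expanding and using (3.1) gives

$$\Phi_{k+1}-\Phi_k\le-\tfrac\mu2|\Delta v_k|^2+\gamma|W^{k+2}|\,(|Z^k|+|Z^{k+2}|).\tag{A.4}$$

We next show that $|Z^k|\le Cr$, where $r=|\Delta v_k|+|W^{k+1}|+|W^{k+2}|$. The proximal arguments of $z^\pm$ are $\gamma y-(\gamma-1)z^\mp+O(r)$. With $x^\pm,p,q$ as in Section 3.2, the proximal formula yields

$$(1+\sigma)z_{\rm s}=p+\sigma y+O(r),\qquad\chi z_{\rm a}=q+O(r).$$

This settles the case $b=0$. For $b>0$, it gives $\lambda^\pm x^\pm=y\pm\kappa q+O(r)$ with $\lambda^\pm>0$. As in (3.7),

$$\lambda_{\rm s}b\ge b-Cr,\qquad(\lambda_{\rm s}-\kappa)|q|^2\le Cr|q|.$$

If $Cr\le(1-\kappa)b/2$, then $|q|=O(r)$. Otherwise $|q|\le b=O(r)$. Now (4.1) gives $x^\pm=y+O(r)$, and hence $Z^k=O(r)$.

Sum (A.4) over $1\le k\le N-2$ and insert this bound. Handle the end terms by (A.3), and absorb the mixed terms by Young's inequality. The result is

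$$\sum_{k=0}^N|Z^k|^2\le C\Big(|Z^0|^2+\sum_{k=1}^N|W^k|^2\Big).$$

Starting instead at time $j$ gives $|Z^N|^2\le C(|Z^j|^2+\sum_{k=1}^N|W^k|^2)$. Average over $0\le j<N$ and apply the previous inequality once more. ∎

### A.7. Proof of Lemma 4.3.

Suppose there are counterexamples with $\|y\|=1$ and $\varepsilon,\eta\to0$. Rotate $y$ so that $w=\alpha y+\beta y'$, where $\alpha,\beta\ge0$ and $y,y'$ are orthonormal in $\mathcal Y$. Along a subsequence, $\alpha$, $\beta$ and $\kappa$ converge. The empirical laws of $(y_j,y_j',x_j^+,x_j^-)$ also converge, with their second moments, and $\|\eta Pq\|\to0$.

In Steps 1–3, the same letters denote the limits. In particular, $y,y'$ are independent standard Gaussian scalars, $b=|y|$, and $0\le\kappa\le\kappa_0$.

*Step 1: pointwise structure.* Testing (3.6) on one coordinate gives $B_j(\xi)\ge-\eta|\xi_{{\rm a},j}|^2$. Since $b>0$ almost surely, this inequality and (3.5) pass to the limit:

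$$\lambda_{\rm s}p+\lambda_{\rm a}q=w,\qquad\lambda_{\rm a}p+(\lambda_{\rm s}-\kappa)q=0,$$

$$B(\xi)=\lambda_{\rm s}|\xi_{\rm s}|^2+2\lambda_{\rm a}\Re(\xi_{\rm s}\overline{\xi_{\rm a}})+(\lambda_{\rm s}-\kappa)|\xi_{\rm a}|^2\ge0.$$

If $q=0$, then $\lambda^\pm=|w|/b$, and the choice $\xi^-=-\xi^+$ gives $|w|\ge\kappa b$.

If $q\ne0$, then $p\perp q$ gives $\lambda_{\rm s}=\kappa$ and $\lambda_{\rm a}p=0$. When $p=0$, the variables $\xi_{\rm s},\xi_{\rm a}$ range independently over one line, so $B\ge0$ again forces $\lambda_{\rm a}=0$. Thus $q\ne0$ implies $w=\kappa p$ and $B(\xi)=\kappa|\xi_{\rm s}|^2$.

In both cases, with $1/0=\infty$,

$$p=w\min(1/\kappa,\ b/|w|)\qquad\text{where }w\ne0.\tag{A.5}$$

*Step 2: the averaged second-order condition.* For $\hat y\in\{y,iy\}$, we have $\|P\xi_{\rm s}\|^2\ge2\langle\xi_{\rm s},\hat y\rangle-1$ before the limit. Hence (3.6) gives

$$\mathbb E\big[2\Re(\xi_{\rm s}\overline{\hat y})-B(\xi)\big]\le1\tag{A.6}$$

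whenever $\theta^\pm$ are continuous functions of the four variables with compact support in $\{y\ne0\}$. By approximation, the same holds for bounded measurable functions with such support. By truncation and monotone convergence, it holds for any measurable choice that makes the integrand nonnegative.

Suppose that $\alpha=\beta=0$.

- If $\kappa=0$, then $B\equiv0$. Take $\xi^+=t\Pi_{x^+}\hat y$ and $\xi^-=0$. Adding the two inequalities (A.6) gives $t\le2$ for every $t>0$, which is absurd.
- If $\kappa>0$, Step 1 gives $p=0$ and $B=\kappa|\xi_{\rm s}|^2$. Take $\xi^\pm=\Pi_{x^+}\hat y/\kappa$. Adding gives $1/\kappa\le2$, which contradicts $\kappa<1/2$.

So $w\ne0$ almost surely. Define

$$\Gamma=\begin{cases}b/(2|w|),&|w|\ge\kappa b,\\1/\kappa,&|w|<\kappa b.\end{cases}$$

On the first set $q=0$, and we take $\xi^\pm=(b/|w|)\Pi_{x^+}\hat y$. On the second set, $x^+$ and $x^-$ are linearly independent over $\mathbb R$, so we can arrange $\xi_{\rm s}=\hat y/\kappa$. Adding the two inequalities (A.6) yields

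$$\mathbb E[b^2\Gamma]\le1.\tag{A.7}$$

*Step 3: $\alpha=1$ and $\beta=0$.* The relation $w=Pp$ gives $\mathbb E[p\bar y]=\alpha$ and $\mathbb E[p\overline{y'}]=\beta$.

Suppose that $\beta>0$. The function (A.5) has integrable weak derivatives, and its Wirtinger derivative in $w$ is $\Gamma$. Gaussian integration by parts gives

$$\beta=\beta\,\mathbb E\Gamma,\qquad\alpha=\alpha\,\mathbb E\Gamma+\tfrac12\mathbb E\big[\cos\psi\ 1_{|w|>\kappa b}\big],$$

where $\psi=\arg w-\arg y$. Hence $\mathbb E\Gamma=1$, and the last expectation vanishes. Given $b$ and $|w|$, the density of $\psi$ is proportional to $\exp(2\alpha b|w|\cos\psi/\beta^2)$. The last expectation would therefore be positive if $\alpha>0$. So $\alpha=0$, and $w$ is independent of $b$.

For fixed $w$, the function $\Gamma$ is nondecreasing and nonconstant in $b$. Chebyshev's association inequality gives $\mathbb E[b^2\Gamma]>\mathbb E\Gamma=1$, which contradicts (A.7).

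Thus $\beta=0$. Now (A.5) gives $\alpha=\min(\alpha/\kappa,1)$, and so $\alpha=1$.

*Step 4: exactness.* This step follows the idea of the local contraction in [23]. Return to the finite-dimensional sequence, and put $W=w-y$ and $\omega=\|W\|$. We know that $\omega\to0$ and $\langle W,iy\rangle=0$.

If $\omega=0$, then $\|p\|\ge\|w\|=\|b\|$ forces $q=0$ and $p=y$, so this is not a counterexample. Assume $\omega>0$, and let $\mathcal S=\{j:|W_j|>b_j/4\}$. Off $\mathcal S$ we have $\lambda_{\rm s}-\kappa\ge1/4$. On $\mathcal S$ we have $\lambda_{\rm s}-\kappa\ge-1/2$ and $|q|\le4|W|$. By (3.7), (G1) and (G2),

$$\|q\|\le C\|1_{\mathcal S}W\|=o(\omega).$$

So (3.5) gives $x^+=b\operatorname{sign}(y+\xi)$ with $\|\xi-W\|=o(\omega)$. Apply (4.1), treating the coordinates with $|\xi_j|>\sqrt\omega\,b_j$ by (G1) and (G2). We obtain $\|x^+-y-\Pi W\|=o(\omega)$. Since $W=P(x^+-y-q)$, (G3) yields

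$$\omega\le\|\Pi W\|+o(\omega)\le(2^{-1/2}+o(1))\,\omega.$$

This contradiction proves the lemma. ∎

### A.8. Proof of Lemma 4.4.

Let $\|y\|=1$ and $s=(\operatorname{sign}y)^2$. For $t\in\mathcal Y$, put $x(t)=bse^{i\theta}$, where $\theta_j$ is $\Im(\bar s_jt_j)/b_j$ truncated to $[-1,1]$, and $\theta_j=0$ if $b_j=0$. The map $t\mapsto x(t)$ is continuous.

Take $t=rU$ with $\|U\|=1$. For fixed $r$, as $\varepsilon\to0$, the quantity $\langle x(t),U\rangle$ is uniformly approximated by

$$\mathbb E\big[b\cos\theta\ \Re(\bar sU)+b\sin\theta\ \Im(\bar sU)\big].$$

Here $(y,U)$ is a circular Gaussian pair with unit variances. Invariance under a common rotation gives $\mathbb E[b\bar sU]=\mathbb E[\bar s^2U^2]=0$. In particular $\mathbb E[\Im(\bar sU)^2]=1/2$.

Both $b|\cos\theta-1|$ and $b|\sin\theta|$ are at most $r|U|$. By dominated convergence, the displayed expectation is $r/2+o(r)$ as $r\to0$, uniformly over the compact set of correlations.

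So for small $r$ and $\varepsilon\le\varepsilon(r)$, we have $\langle Px(t),t\rangle>0$ on the sphere $\|t\|=r$ in $\mathcal Y$. Brouwer's theorem gives $t$ with $\|t\|<r$ and $Px(t)=0$. Put $x=x(t)$.

As $r,\varepsilon\to0$, (G2) shows that $|\theta_j|\le\sqrt r$ and $b_j>0$ outside a vanishing fraction of the indices. By (G1),

$$\|\Pi_xU\|^2=\|\Im(\bar sU)\|^2+o(1)=\tfrac12+o(1)$$

uniformly over unit $U\in\mathcal Y$. Since $\kappa>1/2$, the lemma follows. ∎
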